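\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage,tikz}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\MILP}{\textsc{MILP}}

\begin{document}
\title{A Dichotomy for MILPs with Small Incidence Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mixed integer linear programs (MILPs) with small coefficients are tractable if their primal or dual treedepth is small, but {\sf NP}-hard if only their incidence treedepth is. Brand, Kouteck\'y and Ordyniak asked how the interaction of integer and continuous variables must be restricted to make MILP tractable.

We answer this question for all sparsity patterns of bounded incidence treedepth. Take any subgraph-closed class of incidence graphs of bounded treedepth, with every variable labeled integer or continuous. If the class excludes three explicit obstructions, then MILP with bounded coefficients is solvable on it in polynomial time. Otherwise, it is {\sf NP}-hard already with coefficients $0,\pm1$.

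The main tool is a fractionality bound for a single entry of an inverse matrix, in terms of the subgraphs that join its row to its column. For classes that do not restrict the labels, the boundary of tractability turns out to be exactly polynomial fractionality.
\end{abstract}

\section{Introduction}
Many tractable cases of integer linear programming (ILP) are defined by the position of the non-zero entries of the constraint matrix $A$. ILP is fixed-parameter tractable ({\sf FPT}) parameterized by $\|A\|_\infty$ and the primal or the dual treedepth of $A$~\cite{KLO,EHKKLO}. For their common generalization, incidence treedepth, it is {\sf NP}-hard already at depth five~\cite{EGKOPW}.

Much less is known about mixed programs,
\begin{equation}\label{MILP}
\min\{\ve c\ve x \mid \ve b^-\le A\ve x\le \ve b^+,\ \ve l\le\ve x\le\ve u,\ x_j\in\Z \text{ for } j\in Z\}, \tag{\MILP}
\end{equation}
where all data are integers given in binary. Brand, Kouteck\'y and Ordyniak~\cite{BKO} proved that small primal or dual treedepth implies bounded \emph{fractionality}: the inverses of submatrices of $A$ have bounded denominators. Scaling then turns the MILP into an ILP. They also showed that this approach already fails for $4$-block $n$-fold matrices, and asked which restrictions on the interaction between integer and continuous variables lead to tractability.

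The \emph{pattern} $G(A)$ of an instance is the bipartite graph on the rows and columns of $A$ with an edge for each non-zero entry, in which each column has a \emph{type}, integer or continuous. Its treedepth is the \emph{incidence treedepth} of $A$. For a class $\GG$ of patterns, let $\MILP(\GG,a)$ be the restriction of~\eqref{MILP} to instances with $G(A)\in\GG$ and $\|A\|_\infty\le a$. We settle the complexity of this problem whenever $\GG$ is closed under subgraphs and has bounded treedepth. The obstructions, called spiders, are defined below.

\begin{theorem}\label{thm:main}
Let $\GG$ be a class of patterns that is closed under subgraphs and has bounded treedepth.
\begin{enumerate}
\item If for some $t$ no member of $\GG$ contains a $t$-spider, then $\MILP(\GG,a)$ is solvable in polynomial time for every fixed $a$.
\item Otherwise, $\MILP(\GG,1)$ is {\sf NP}-hard.
\end{enumerate}
\end{theorem}

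Spiders are built from subgraphs that simulate large coefficients. Whenever we replace an edge by a graph, the other vertices of that graph are new.

\begin{definition}[Bundles, dividers, links]
A \emph{$k$-bundle} consists of a row, a column, and $k$ internally disjoint paths between them, its \emph{strands}.

A \emph{skeleton} from $u$ to $v$ is a graph with one marked edge, in one of two forms (Figure~\ref{fig}).
\begin{itemize}
\item \emph{Path form:} a path from $u$ to $v$ that traverses the marked edge from its row to its column.
\item \emph{Loop form:} a cycle, a path from $u$ to a row $\rho$ of the cycle, and a path from a column $\gamma$ of the cycle to $v$. The paths are disjoint, possibly trivial, and meet the cycle only in $\rho$ and $\gamma$. One of the two arcs from $\rho$ to $\gamma$ traverses the marked edge from its column to its row.
\end{itemize}
Replacing the marked edge by a $k$-bundle gives a \emph{$k$-divider from $u$ to $v$}.

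A \emph{$k$-cable} consists of $k$ many $k$-dividers from a column $y$ to a row $r$ that share only $y$ and $r$. A \emph{$k$-link between $u$ and $v$} is a $u$--$v$ path in which one edge, traversed in either direction, is replaced by a $k$-cable.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=9mm,y=6mm,col/.style={circle,draw,inner sep=2pt},rw/.style={rectangle,draw,inner sep=2.8pt},bun/.style={double,double distance=1.6pt,thick}]
\node (u) at (0,0) {$u$}; \node[rw] (r) at (1.5,0) {}; \node[col] (y) at (3,0) {}; \node (v) at (4.5,0) {$v$};
\draw[dashed] (u)--(r) (y)--(v); \draw[bun] (r)--(y);
\node (u2) at (7,0) {$u$}; \node[rw,label=below:$\rho$] (a) at (8.5,0) {};
\node[col] (b) at (9.3,1.3) {}; \node[rw] (c) at (10.8,1.3) {};
\node[col,label=below:$\gamma$] (e) at (11.6,0) {}; \node (v2) at (13.1,0) {$v$};
\draw[dashed] (u2)--(a) (a)--(b) (c)--(e) (a)--(e) (e)--(v2); \draw[bun] (b)--(c);
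\end{tikzpicture}
\caption{The two forms of a divider. Squares are rows, circles are columns, dashed lines are paths, and double lines are bundles.}\label{fig}
\end{figure}

\begin{definition}[Spiders]
A \emph{$t$-spider} consists of a \emph{center} $h$ and $t$ \emph{legs} that share only $h$ and are all of the same one of the following kinds.
\begin{description}
\item[(S1)] $h$ is a column, and the leg is a $t$-divider from $h$ to an integer column.
\item[(S2)] $h$ is a row. The leg has a path from $h$ to a column $y$, followed by a $t$-bundle between $y$ and a new row, and all columns of these are continuous. It also has a \emph{tail}: an otherwise disjoint path from one of these vertices, other than $h$, to an integer column.
\item[(S3)] $h$ is a row, and the leg is a $t$-link between $h$ and an integer column.
\end{description}
Columns whose type is not specified may have either type.
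\end{definition}

Informally, a bundle is a unary coefficient, a divider divides by one, and a cable adds many such fractions to form a binary coefficient. Then (S1) imposes many modular conditions on one variable, (S2) adds up fractions that are switched on and off by integer variables, and (S3) adds up large numbers. The types matter. Consider the rows $\sum_i y_i=b$ and $q_iy_i=z_i$, with each $q_i$ realized by a bundle. This pattern is easy if all variables are integer, or if all are continuous. It is an (S2)-spider if only the $z_i$ are integer.

A spider-free matrix can have exponentially large denominators, so we cannot bound its fractionality as a whole. Instead, we locate the entries of an inverse at which large denominators can occur.

\begin{theorem}\label{thm:frac}
For all $a,d,k$ there is an $M$ with the following property. Let $B\in\Z^{n\times n}$ be invertible, with $\|B\|_\infty\le a$ and incidence treedepth at most $d$. For a row $r$ and a column $y$ of $B$, write $(B^{-1})_{y,r}=\alpha/\beta$ in lowest terms.
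\begin{enumerate}
\item If $G(B)$ contains no $k$-link between $r$ and $y$, then $|\alpha|,|\beta|\le(2n)^M$.
\item If $G(B)$ contains no $k$-divider from $r$ to $y$, then $|\alpha|\le(2n)^M$ and $|\beta|\le M$.
\end{enumerate}
\end{theorem}

Primal treedepth $d$ bounds the degree of every row by $d$, and dual treedepth does the same for columns. Either excludes $(d+1)$-bundles, so Theorem~\ref{thm:frac} recovers the bounded fractionality of~\cite{BKO}. Theorem~\ref{thm:main} further allows these two classes to be combined with each other and with linear programs. The following special case includes $4$-block $n$-fold MILP.

\begin{corollary}\label{cor:blocks}
Fix $a$ and $d$. MILP with $\|A\|_\infty\le a$ is solvable in polynomial time if, after deleting at most $d$ rows and columns in total, every component has primal treedepth at most $d$, or has dual treedepth at most $d$, or is purely continuous of incidence treedepth at most $d$.
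\end{corollary}

If the types are unrestricted, then fractionality alone decides the complexity. Say that $\GG$ has \emph{polynomial fractionality} if, for every $a$, a polynomial in the order of $B$ bounds the least common denominator of each single row and each single column of $B^{-1}$, for all invertible integer matrices $B$ with $G(B)\in\GG$ and $\|B\|_\infty\le a$.

\begin{corollary}\label{cor:untyped}
Let $\GG$ be as in Theorem~\ref{thm:main} and closed under changing types. Then the first case of the theorem holds if and only if $\GG$ has polynomial fractionality.
\end{corollary}

Finally, the degree of the polynomial in Theorem~\ref{thm:main} grows with the parameters, and an {\sf FPT} algorithm in this generality is unlikely:

\begin{lemma}\label{lem:w1}
The problem of Corollary~\ref{cor:blocks} is {\sf W[1]}-hard parameterized by $d$, even for $a=1$.
\end{lemma}

\subsection*{Related Work}
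Lenstra~\cite{Lenstra} solved MILPs with few integer variables, and Ganian, Ordyniak and Ramanujan~\cite{GOR} restricted the interaction of the two types through torso-width. Brand et al.~\cite{BKLO} showed that with rational right-hand sides and bounds, $n$-fold MILP is {\sf NP}-hard, while $2$-stage stochastic MILP is polynomial for fixed blocks. Kind (S2) is a structural counterpart of their hardness result. Other recent algorithms treat mixed programs with few rows~\cite{JOS} or with two stages and a quadratic objective~\cite{DelPia}. Pure $4$-block $n$-fold ILP is polynomial for fixed blocks~\cite{HKW} and was recently shown to be {\sf FPT}~\cite{KLL,JOW}. Each of these results concerns one particular structure, and we do not improve their running times.

The bundle gadget and the reduction we use for (S1) come from Eiben et al.~\cite{EGKOPW}. Encoding hard problems in fractions with small prime denominators follows Wojtczak~\cite{Wojtczak}. On the algorithmic side, we build on the counting of non-square blocks in~\cite{BKO}, the proximity argument of Cook et al.~\cite{CGST}, and dynamic programming over partial row sums as in~\cite{GOR}.

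\section{Preliminaries}
Let $N\ge2$ bound the number of rows and columns. A \emph{constant} may depend on the coefficient bound $a$, the treedepth $d$, and the order $t$ or $k$ of an excluded subgraph. A rational number is \emph{tame} if its denominator is at most a constant and its absolute value is $N^{\Oh(1)}$. There are polynomially many tame numbers. Up to a change of constants, sums of polynomially many and products of constantly many tame numbers are tame.

\subsection{Treedepth and Branches}
A connected graph $G$ has treedepth at most $d$ if there is a rooted tree on its vertex set, with at most $d$ vertices on each root-leaf path, such that every edge of $G$ joins an ancestor to a descendant. One can choose the tree so that each subtree induces a connected subgraph, and find it in polynomial time for fixed $d$. Every path of $G$ has fewer than $\ell:=2^d$ vertices~\cite{NO}.

A \emph{branch at $v$} is the vertex set of the subtree rooted at a child of $v$. We write $X_v$ for the columns and $C_v$ for the rows among $v$ and its ancestors. All outside neighbors of a branch at $v$ lie in $X_v\cup C_v$. If a non-empty set $K$ is closed under ancestors, then the components of $G-K$ are branches at nodes of $K$. To \emph{open} a branch means to add its root to $K$. If we open constantly many branches at every node of $K$, including the new nodes, then $K$ grows by at most a constant factor.

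The skeleton of a divider in $G$ has fewer than $2\ell$ vertices. Dividers, links and legs of constant order have constant size, and can be found by exhaustive search. Note also that
\begin{equation}\label{eq:linkdiv}
\text{a $k$-link between $u$ and $v$ contains a $k$-divider from $u$ to $v$.}
\end{equation}
Indeed, if the cable is traversed from its column to its row, keep one of its dividers. Otherwise keep one path from each divider, which gives a bundle.

\subsection{Flats and Faces}
A set $I$ of rows and a set $J$ of columns define the \emph{flat}
\[V=\{\ve g\mid (A\ve g)_i=0 \text{ for } i\in I,\ g_j=0\text{ for } j\in J\}.\]
We always consider a flat together with its sets $I,J$. A branch $H$ is \emph{rigid} for $V$ if the columns in $H\setminus J$, restricted to the rows in $H\cap I$, are linearly independent.

\begin{lemma}\label{lem:rigid}
At each node $v$, at most $d+\dim V$ branches are not rigid for $V$.
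\end{lemma}
\begin{proof}
Pick a linear dependence in each such branch. These vectors have disjoint supports, and they satisfy all equations of $V$ except possibly those of the at most $d$ rows in $C_v$.\qed
\end{proof}

We also need that a parametric linear program of small treedepth has few optimal faces.

\begin{lemma}\label{lem:faces}
Fix $d$ and $k$. Let $P$ be the polytope of the linear relaxation of an instance of incidence treedepth at most $d$, and let $\sigma$ be a rational linear map to $\R^k$. In polynomial time one can list faces of $P$ of dimension at most $k$ such that the following holds. Whenever $\ve x$ is the unique minimizer of $\ve c$ on $\{\ve x'\in P\mid\sigma\ve x'=\sigma\ve x\}$, the smallest face containing $\ve x$ is on the list.
\end{lemma}
\begin{proof}
Let $\pi=(\sigma,\ve c)$, and let $\Phi\subseteq P$ be the preimage of the smallest face of $\pi(P)$ containing $\pi(\ve x)$. Some relative interior point of $\Phi$ is mapped to $\pi(\ve x)$, and by uniqueness this point is $\ve x$. Moreover $\sigma$ is injective on $\Phi$, as otherwise $\ve x$ could be moved without changing $\sigma\ve x$ or raising the cost. So it suffices to list the faces of $\pi(P)$. In fixed dimension, its vertices can be found one at a time, by optimizing lexicographically across the facets and equations of the hull of those found so far. It remains to bound their number.

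Consider a linear program with a fixed matrix of incidence treedepth at most $d$, whose objective and bounds depend affinely on $\theta\in\R^m$, for constant $m$. Call a set $E$ of its inequalities a \emph{certificate} for $\theta$ if some feasible point is tight exactly on $E$, and the objective is a strictly positive combination of the inner normals of $E$. Then $E$ is the set of inequalities that are tight on all optima, so $\theta$ has at most one certificate. By strict complementarity it has one if an optimum exists. The set of all $\theta$ with certificate $E$ is convex. We show by induction on $d$, for all $m$, that there are $N^{\Oh(1)}$ certificates. Applied to the objectives $\theta\pi$, this bounds the number of faces of $\pi(P)$.

The empty graph has one certificate. Let the graph be connected, with root $v$. If $v$ is a column, turn its value into a further parameter. If $v$ is a row, move it to the objective, with its multiplier as a further parameter. After dropping the two inequalities of $v$, every certificate becomes one of the new program, whose depth is at most $d-1$. This loses a factor of at most $4$.

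If the graph is disconnected, then a certificate is a union of certificates of the components. For two disjoint convex sets in $\R^m$, there are at most $m$ hyperplanes such that no face of their arrangement meets both sets: separate them weakly, and recurse inside the separating hyperplane. Do this for all pairs of certificates of each component. The resulting arrangement has $N^{\Oh(1)}$ faces, and the face containing $\theta$ determines its certificate.\qed
\end{proof}

\section{Fractionality of Single Entries}
The plan is to eliminate all but constantly many rows and columns. Large entries of the remaining matrix then come from bundles, and large denominators come from cables.

\begin{proof}[of Theorem~\ref{thm:frac}]
We use induction on $d$. For $d=1$ there is no invertible matrix. We may assume that $G=G(B)$ is connected. Put $k^*=4(k+2)^2\ell^2$.

\emph{Elimination.} Let $K$ initially consist of $r$, $y$ and their ancestors. At every node $v$ of $K$, open the following branches $H$:
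\begin{itemize}
\item those for which the submatrix $B[H]$ is not square and invertible (at most $2d$, by Lemma~\ref{lem:rigid} for $B$ and $B^\intercal$);
\item for each $i\in C_v$ and $j\in X_v$, some $k^*$ of those adjacent to both $i$ and $j$;
\item for each $i\in C_v$ and $j\in X_v$, some $k^*$ of those for which $H\cup\{i,j\}$ contains a $k$-divider from $j$ to $i$.
\end{itemize}
In the last two items, open all such branches if there are fewer than $k^*$. Then $|K|$ is constant. The Schur complement
\[B'=B[K]-\sum_H B[K,H]\,B[H]^{-1}B[H,K],\]
summed over the components $H$ of $G-K$, is invertible, and $(B^{-1})_{y,r}=(B'^{-1})_{y,r}$.

Call a row-column pair $ij$ of $K$ \emph{heavy} if some component $H$ is adjacent to both $i$ and $j$. Call it \emph{wild} if some $H\cup\{i,j\}$ contains a $k$-divider from $j$ to $i$. In either case, $k^*$ disjoint branches have the same property. If $ij$ is not heavy, then $B'_{ij}=B_{ij}$. If $ij$ is not wild, then no $H$ contains a $k$-divider from a neighbor of $j$ to a neighbor of $i$, so $B'_{ij}$ is tame by induction.

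Let $\Gamma$ be $G[K]$ with all heavy pairs added as edges. It has treedepth at most $d$. A skeleton in $\Gamma$ whose marked edge is heavy yields a $k$-divider in $G$ with the same ends. A path in $\Gamma$ through a wild edge yields a $k$-link. To see this, replace the distinguished edge by $k$ strands or $k$ dividers, and every other heavy edge by one path. Fewer than $k^*$ vertices are used in total, so each replacement can be taken from a branch that contains no vertex used so far.

\emph{Triangular form.} We use the Dulmage--Mendelsohn decomposition~\cite{DM}. Since $B'$ is invertible, $\Gamma$ has a perfect matching. Direct all edges from columns to rows, and the matching edges also from rows to columns. The strong components of this digraph are the diagonal blocks of a block triangular form of $B'$. Let $K'$ be the set of vertices on directed walks from $r$ to $y$. In the solution of $B'\ve x=\ve e_r$, all columns not reachable from $r$ are zero. A row that reaches $y$ contains only columns that reach $y$. Hence our entry is zero if $K'$ is empty, and equals $(B'[K']^{-1})_{y,r}$ otherwise.

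We claim that every edge $e$ inside a strong component $D\subseteq K'$ is the marked edge of a skeleton from $r$ to $y$. Some directed $r$--$y$ path meets $D$. It does so in a subpath, which begins at a row $\rho$ and ends at a column $\gamma$. If $D$ is a single edge, we are done. Otherwise $\Gamma[D]$ is $2$-connected. Indeed, a cut vertex would cut off a part that does not contain its matching partner, and all edges between the vertex and this part would point the same way.

So take a cycle in $\Gamma[D]$ through $\rho$ and $\gamma$. If it contains $e$, we get a skeleton in one of the two forms. If not, take an ear of the cycle containing $e$. If both ends of the ear lie on one $\rho$--$\gamma$ arc, reroute that arc through the ear, and we are in the previous case. Otherwise there are $\rho$--$\gamma$ paths through $e$ in both directions, and one of them gives the path form. This proves the claim.

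An edge between two strong components of $K'$ lies on a directed $r$--$y$ path. Together with the claim, every edge of $\Gamma[K']$ thus lies on an $r$--$y$ path.

\emph{Conclusion.} If there is no $k$-link between $r$ and $y$, then $\Gamma[K']$ has no wild edge. So $B'[K']$ has constant order and tame entries, and Cramer's rule gives part~1. If there is no $k$-divider from $r$ to $y$, the same holds by~\eqref{eq:linkdiv}, and in addition no diagonal block contains a heavy pair. The diagonal blocks are then submatrices of $B$, so $\det B'[K']$ is a non-zero integer of constant size. The cofactors are tame, which gives part~2.\qed
\end{proof}

\section{Solving Spider-Free MILPs}
In this section, $G=G(A)$ has treedepth at most $d$ and no $t$-spider, and $\|A\|_\infty\le a$. We may assume that $G$ is connected. The algorithm outputs only feasible solutions, so for its analysis we may fix an optimum $\ve x^*$.

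Before doing so, we perturb $\ve c$ by $(\varepsilon,\varepsilon^2,\dots)$ for a sufficiently small $\varepsilon$ of polynomial encoding length. This creates no new optima, and afterwards $\ve c$ is not orthogonal to any one-dimensional flat. Hence every feasible bounded linear program over a submatrix of $A$ has a unique optimum. In particular, $\ve x^*$ is the only optimum with its integer part, and its continuous part is a vertex.

We first determine certain coordinates of $\ve x^*$ up to a polynomial error, as affine functions of an unknown integer vector $\ve p^*$ of constant dimension. We then list exact candidates for all coordinates, again as functions of $\ve p^*$. Finally we find $\ve p^*$, or an equally good vector, and apply dynamic programming.

\subsection{Regular Branches}
A branch is \emph{continuous} if it has no integer column. Among the other branches $H$ at a node $v$, mark those for which $H\cup\{h\}$ contains a leg of a $t$-spider with center $h$, for some $h\in X_v\cup C_v$. There are fewer than $2dt$ of them. Then, while some vertex of $X_v\cup C_v$ is adjacent to at least one but fewer than $2\ell$ unmarked non-continuous branches at $v$, mark these too. This happens at most $d$ times.

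The marked branches are \emph{exceptional}, and the remaining non-continuous ones are \emph{regular}. Thus each node has constantly many exceptional branches, and an outside neighbor of a regular branch at $v$ is adjacent to at least $2\ell$ regular branches at $v$.

A column is \emph{anchored} if it is integer, or if it is an outside neighbor of a regular branch. Continuous branches contain no anchored columns. A \emph{port} of a regular branch $H$ at $v$ is a column of $H$ adjacent to a row of $C_v$.

\begin{lemma}\label{lem:regular}
Let $H$ be a regular branch at $v$, and let $B$ be an invertible submatrix of $A[H]$. Then $(B^{-1})_{y,r}$ is tame in each of the following cases:
\begin{enumerate}
\item[(a)] $y$ is anchored and $r$ is adjacent to a column of $X_v$;
\item[(b)] $y$ is a port of $H$ and all columns of $B$ are continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:frac}, it suffices to rule out a $(t+\ell)$-divider from $r$ to $y$ in $G(B)$. Suppose there is one.

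(a) Extend it to start at a column of $X_v$. If $y$ is not integer, then $y$ is adjacent to $2\ell$ disjoint regular branches inside $H$, and one of them avoids the skeleton. Extend the skeleton through this branch to an integer column, and discard the fewer than $\ell$ strands that are met. We obtain a leg of kind (S1), a contradiction.

(b) Start at a row of $C_v$ adjacent to $y$, and walk along the skeleton to the column of the bundle without visiting its row. In the loop form, this uses the unmarked arc. Since $H$ is connected and has an integer column, we can add a tail. We obtain a leg of kind (S2), a contradiction.\qed
\end{proof}

Given a flat $V$, call a column \emph{tracked} if it is anchored, or if it is a port of a regular branch that is rigid for $V$.

\begin{lemma}\label{lem:control}
Given a flat $V$ of constant dimension, one can compute in polynomial time a set $Y$ of constantly many anchored columns and tame numbers $\lambda_{jy}$ such that $g_j=\sum_{y\in Y}\lambda_{jy}g_y$ for all $\ve g\in V$ and all tracked $j$.
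\end{lemma}
\begin{proof}
Starting from the root, open all exceptional branches and all regular branches that are not rigid. By Lemma~\ref{lem:rigid}, the resulting set $K$ has constant size. Let $Y$ be its set of anchored columns.

Any other anchored column $j$ lies in a component $H$ of $G-K$ that is regular and rigid. If $j\in J$, then $g_j=0$. Otherwise choose rows in $H\cap I$ that form an invertible matrix with the columns in $H\setminus J$. By Lemma~\ref{lem:regular}(a), solving these rows expresses $g_j$ as a tame combination of the outside columns adjacent to $H$, and these lie in $Y$.

Now let $j\notin J$ be a continuous port of any rigid regular branch $H$. Choose rows in $H\cap I$ that form an invertible matrix with the continuous columns in $H\setminus J$. By Lemma~\ref{lem:regular}(b), $g_j$ is a tame combination of the integer columns of $H$ and the outside columns adjacent to $H$. All of these are anchored, so we can substitute the expressions found above.\qed
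\end{proof}

\subsection{Proximity}
Let $S$ be the set of constant size obtained from the root by opening all exceptional branches. Every component of $G-S$ is continuous or regular. Let $G'$ be the subgraph induced by the regular components and the rows of $S$. It contains every regular branch. Let $T$ be the set of columns of $G'$ that are anchored or are ports.

\begin{lemma}\label{lem:nolink}
For $k=t+|S|+3\ell$, the graph $G'$ contains no $k$-link between two columns of $T$.
\end{lemma}
\begin{proof}
Every continuous column of $T$ lies on a path of $G'$ between two integer columns. For an anchored column, use two adjacent regular branches. For a port, use its own branch, an adjacent outside row, and a second regular branch adjacent to that row.

Suppose there is a link, with a cable from the column $y$ to the row $r$. Add to $G'$ the edge $e=yr$ and a clique on its integer columns. The block containing this clique contains $T$. A path between two vertices of a block stays in the block, so the block also contains $e$. Hence $e$ lies on a cycle with a clique edge, and so on a path $Q$ of $G'+e$ between two integer columns.

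Shorten $Q$ on each side of $e$ to end at the first vertex that is an integer column or lies in $S$. Discard the fewer than $|S|+2\ell$ dividers of the cable that have an inner vertex in $S$ or on $Q$. The column $y$ lies in a regular component $H$ of $G-S$. The path $Q$ and the remaining dividers lie in $H$ as well, except for the ends of $Q$ that are rows of $S$.

We claim that there is a $t$-link between a vertex $h\in S$ and an integer column, inside $H\cup\{h\}$. If exactly one end of $Q$ lies in $S$, we have it already. If neither does, let $w\in S$ be a neighbor of $H$. If both do, let $w$ be an integer column of $H$. Walk from $w$ through $H$ until $Q$ is first met, and follow $Q$ from there through $e$ to its end. This meets fewer than $\ell$ further dividers, which proves the claim.

If $h$ is a row, this link is a leg of kind (S3). If $h$ is a column, it contains a leg of kind (S1) by~\eqref{eq:linkdiv}. Both contradict the regularity of $H$.\qed
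\end{proof}

\begin{lemma}\label{lem:local}
One can compute in polynomial time a list of pairs $(V,\xi)$ of the following form. The flat $V$ has constant dimension, and $\xi$ gives for each tracked column $j$ an affine function $\xi_j\colon\R^\kappa\to\R$ with integer coefficients, where $\kappa$ is constant. For one of the pairs there is a $\ve p^*\in\Z^\kappa$ with $\|\ve p^*\|_\infty\le\|(\ve l,\ve u)\|_\infty$ such that
\[|x^*_j-\xi_j(\ve p^*)|\le N^{\Oh(1)}\quad\text{for all tracked }j.\]
\end{lemma}
\begin{proof}
\emph{Short directions.} Let $\ve g$ span a one-dimensional flat, be supported on columns of $G'$, and have $g_z=1$ for an integer column $z$. The equation $g_z=1$ and suitable rows of the flat form an invertible matrix on the support of $\ve g$, of incidence treedepth at most $d+1$. The vector $\ve g$ is the column of its inverse that belongs to the new row. By Lemma~\ref{lem:nolink} and Theorem~\ref{thm:frac}, each $g_j$ with $j\in T$ has numerator and denominator $N^{\Oh(1)}$. Apply Lemma~\ref{lem:control} to this flat, and multiply $\ve g$ by the denominators of the $g_y$, $y\in Y$, and by a common denominator of the $\lambda_{jy}$. The result is integral on all integer columns, and is bounded by $N^{\Oh(1)}$ on $T$.

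\emph{A nearby fractional solution.} Fix all columns outside $G'$, and the activities of all rows of $S$, to their values at $\ve x^*$. Let $\ve x^\circ$ be the unique optimum of the linear relaxation under these conditions. As in~\cite{CGST}, write $\ve x^*-\ve x^\circ=\sum_{i=1}^{N}\mu_i\ve g^i$ with $\mu_i\ge0$, where each $\ve g^i$ spans a one-dimensional flat, and $(\ve g^i,A\ve g^i)$ conforms in sign to $(\ve x^*-\ve x^\circ,A(\ve x^*-\ve x^\circ))$.

If $\ve g^i$ vanishes on the integer columns, put $\nu_i=\mu_i$. Otherwise assume that $\ve g^i$ is scaled as above, and put $\nu_i=\lfloor\mu_i\rfloor$. With $\ve h=\sum_i\nu_i\ve g^i$, the point $\ve x^*-\ve h$ is feasible for~\eqref{MILP}, so $\ve c\ve h\le0$. The point $\ve x^\circ+\ve h$ is feasible for the linear program, so uniqueness gives $\ve h=\ve0$. Thus $\ve x^*-\ve x^\circ=\sum_i(\mu_i-\nu_i)\ve g^i$ is bounded by $N^{\Oh(1)}$ on $T$. It vanishes on $S$.

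\emph{The list.} Let $P$ be the polytope in the columns of $S$ and $G'$ defined by their bounds and by the rows of the regular components. Let $\sigma$ record the columns of $S$ and the total contribution of the regular components to each row of $S$. By Lemma~\ref{lem:faces}, we can list faces of dimension at most $|S|$, one of which contains the restriction of $\ve x^\circ$.

The direction space of a listed face, padded with zeros, is a flat $V$. By Lemma~\ref{lem:control}, the tracked columns satisfy $x_j=f_j+\sum_{y\in Y}\lambda_{jy}x_y$ on the face, for rationals $f_j$ that we can compute. Let $M$ be a constant common denominator of the $\lambda_{jy}$, and put $\xi_j(\ve p)=\lfloor f_j\rfloor+\sum_{y\in Y}M\lambda_{jy}p_y$. For the right face, $p^*_y=\lfloor x^\circ_y/M\rfloor$ is as required, because all tracked columns lie in $S\cup T$.\qed
\end{proof}

\subsection{Candidate Values}
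The algorithm tries all pairs of Lemma~\ref{lem:local}, so we now assume that it holds the right one. It does not know $\ve p^*$. For a set $U$ of branches at $v$, let $\ve s_U(\ve x)\in\R^{C_v}$ be the contribution of the columns in these branches to the rows of $C_v$.

\begin{lemma}\label{lem:cand}
Given $v$ and $U$, one can compute in polynomial time a list of affine functions on $\R^\kappa$ such that each entry of $\ve x^*_{X_v}$ and of $\ve s_U(\ve x^*)$ is the value of one of them at $\ve p^*$.
\end{lemma}
\begin{proof}
The \emph{tight equation} of an integer column $j$ is $x_j=x_j^*$. That of a continuous column or a row states that it attains the bound which it attains at $\ve x^*$, if there is one. The only solution of all tight equations is $\ve x^*$, so their homogeneous versions define a flat $V^*$ of dimension zero. Let $R_U$ be the affine space of all $(\ve x_{X_v},\ve s_U(\ve x))$ for which $\ve x$ satisfies the tight equations of the vertices in the branches of $U$.

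Say that an affine space $R\subseteq\R^m$ is \emph{captured} if we can list in polynomial time affine subspaces of $\R^\kappa\times\R^m$, one of which has the fiber $R$ over $\ve p^*$. Products, intersections and linear images can be taken fiber by fiber. So constantly many such operations in constant dimension preserve being captured. Each tight equation is captured: for an integer column it reads $x_j=\xi_j(\ve p^*)+\eta$ with an integer $|\eta|\le N^{\Oh(1)}$, and for other vertices there are three options.

We show, from the leaves upwards, that every $R_U$ is captured. Each level of the tree raises the length of the lists to a constant power, which is affordable since there are at most $d$ levels.

\emph{One branch.} Let its root be $w$. Then $R_U$ arises from the space for all branches at $w$ by imposing the tight equation of $w$ and taking a linear image.

\emph{Continuous branches.} Let all branches in $U$ be continuous. Apply Lemma~\ref{lem:faces} to the polytope given by their constraints and the bounds $l_j-1\le x_j\le u_j+1$ for $j\in X_v$, with $\sigma=(\ve x_{X_v},\ve s_U)$. The restriction of $\ve x^*$ is the unique minimizer in its fiber. Hence $R_U$ is the image under $\sigma$ of the affine hull of a listed face.

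\emph{The general case.} Let $U'$ consist of the regular branches in $U$ that are rigid for both $V$ and $V^*$. For $H\in U'$, the integer columns and the columns at a bound are fixed to integers. The other columns of $H$ are determined by an invertible system of tight rows. By Lemma~\ref{lem:regular}(b), $R_{\{H\}}$ is therefore the graph of a map $\ve x_{X_v}\mapsto\Lambda_H\ve x_{X_v}+\beta_H$ over some affine subspace of $\R^{X_v}$. Here $\Lambda_H$ is tame and vanishes outside the anchored columns, and $\beta_H$ has constant denominators.

The intersection of these subspaces is non-empty, so it is the intersection of at most $d$ of them. Remove the corresponding branches from $U'$, and let $\Lambda$ and $\beta$ be the sums of $\Lambda_H$ and $\beta_H$ over what remains of $U'$. Then
\[R_U=\{(\ve x,\ \ve s+\Lambda\ve x+\beta)\mid(\ve x,\ve s)\in R_{U\setminus U'}\}.\]
By Lemma~\ref{lem:rigid}, $U\setminus U'$ consists of the continuous branches of $U$ and constantly many others. We enumerate the latter, and capture $R_{U\setminus U'}$ by combining the first two cases. We also enumerate the tame matrix $\Lambda$.

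It remains to find $\beta=\ve s_{U'}(\ve x^*)-\Lambda\ve x^*_{X_v}$. This is a known tame combination of tracked coordinates of $\ve x^*$. Replacing each $x_j^*$ by $\xi_j(\ve p)$ gives an affine map $\tilde\beta(\ve p)$. The difference $\beta-\tilde\beta(\ve p^*)$ is polynomially bounded by Lemma~\ref{lem:local}, and it has constant denominators because $\ve p^*$ is integral. So it is tame, and we enumerate it. Thus $R_U$ is captured.

\emph{The values.} Split $G$ into the tree path from the root to $v$ and at most $d+1$ sets of branches: the set $U$, the other branches at $v$, and for each proper ancestor of $v$ its branches not containing $v$. Combine the spaces of these sets with the tight equations on the path, and project to $(\ve x_{X_v},\ve s_U)$. The result is the single point $(\ve x^*_{X_v},\ve s_U(\ve x^*))$, which is therefore captured. An affine space with a one-point fiber is the graph of an affine map on a subspace of $\R^\kappa$. We extend each such map to $\R^\kappa$ and output its coordinates.\qed
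\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
Order the branches at each node. The \emph{quantities} of a solution $\ve x$ are its coordinates and the entries of all $\ve s_U(\ve x)$, where $U$ is a single branch or an initial segment of the branches at a node. Lemma~\ref{lem:cand} gives a polynomial list $\mathcal F$ of affine functions whose values at $\ve p^*$ include all quantities of $\ve x^*$. We add to $\mathcal F$ the functions $\xi_j+\eta$ for the integer columns $j$ and the integers $|\eta|\le N^{\Oh(1)}$.

For any given $\ve p$, we can find in polynomial time a cheapest feasible solution whose quantities all lie in $\{f(\ve p)\mid f\in\mathcal F\}$. For each node $v$ and initial segment $U$, keep a table indexed by the values of $(\ve x_{X_v},\ve s_U)$. It has at most $|\mathcal F|^d$ entries, and stores the least cost of satisfying all constraints inside $U$. The tables are filled bottom-up, adding one branch or one vertex at a time.

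It remains to choose $\ve p$. Assign to each quantity a function of $\mathcal F$ that has the right value at $\ve p^*$, using one of the form $\xi_j+\eta$ for each integer column. The conditions that the partial sums are consistent, and that all row and column bounds hold, are linear, and each involves at most $d+2$ quantities. Substituting members of $\mathcal F$ into them in all possible ways gives polynomially many hyperplanes in $\R^\kappa$.

Let $\Phi$ be the closure of the face of their arrangement that contains $\ve p^*$, intersected with the box of Lemma~\ref{lem:local}. At every integer point of $\Phi$, the assigned functions describe a feasible solution. Its cost is affine in $\ve p$ and is optimal at $\ve p^*$. Hence it is also optimal at some vertex of the integer hull of $\Phi$. In fixed dimension, the integer hull of a rational polytope has polynomially many vertices, and they can be listed in polynomial time~\cite{CHKM,Hartmann}. We list them for all faces of the arrangement, run the dynamic program for each, and return the best solution found.\qed
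\end{proof}

\begin{proof}[of Corollary~\ref{cor:blocks}]
These patterns form a subgraph-closed class of treedepth at most $2d+1$. In a $(d+1)$-spider, some leg has no deleted vertex apart from the center. This leg without its center is connected, and contains an integer column and a $(d+1)$-bundle. None of the three kinds of components contains both.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:untyped}]
A \emph{$t$-arm} at $h$ is a path from $h$ to the other side of the bipartition, followed by a $t$-bundle to a new vertex. A \emph{$t$-star} consists of $t$ many $t$-arms that share only $h$. A leg of kind (S2) contains an arm at its center, and a divider starting at a column contains an arm at that column. So every $t$-spider and every $t$-cable contains a $t$-star. Conversely, a $(t+1)$-star contains a $t$-spider after retyping. If $h$ is a column, make the far ends of the bundles integer. If $h$ is a row, use part of one strand of each bundle as a tail. Hence the first case of Theorem~\ref{thm:main} holds exactly if $\GG$ excludes $t$-stars for some $t$. This condition is invariant under transposition.

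If it holds, there are no $t$-links, so all entries of $B^{-1}$ have polynomial denominators by Theorem~\ref{thm:frac}. A column of $B^{-1}$ spans a one-dimensional flat of $B$. Apply Lemma~\ref{lem:control} to the relevant component, with all columns integer. It shows that constantly many entries determine a common denominator of the whole column, up to a constant factor. Transposition gives the same for rows.

If it fails, then up to transposition there are $t$-stars centered at a column for all $t$. With copying equations along the paths, they express $x=1$ and $qy_q=x$ for all primes $q\le t$. This is an invertible $0,\pm1$ system of order $\Oh(t^2)$, and one column of its inverse contains all the numbers $1/q$. Their common denominator is $2^{\Omega(t)}$.\qed
\end{proof}

\section{Hardness Results}
\subsection{Sums of Unit Fractions}
\begin{lemma}\label{lem:unit}
The following problem is {\sf NP}-hard. Given in unary are squarefree integers $q_1,\dots,q_m\ge2$ and primes $p_1,\dots,p_n$ with $\tau:=\sum_j1/p_j<1$. Is there a $\ve z\in\{0,1\}^m$ with $\sum_iz_i/q_i=\tau$?
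\end{lemma}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}, with triples $E_1,\dots,E_k\subseteq\{1,\dots,n\}$. Take the first $n$ primes $p_j>k+n+3$, and write $w_i=\sum_{j\in E_i}1/p_j=a_i/b_i<1$ in lowest terms. Suppose a selection of triples covers each element $j$ exactly $n_j$ times. If its weight is $\tau$, then $p_j$ divides $n_j-1$, so $n_j=1$. Thus the selections of weight $\tau$ are precisely the exact covers.

Take a prime $\rho>k+\max_jp_j$ of polynomial size. By Linnik's theorem~\cite{Linnik}, the least prime in a coprime residue class is polynomial in the modulus. So we can find primes $\pi_i$ of polynomial size with $a_i\pi_i\equiv1\pmod{b_i}$ and $\pi_i\equiv-i\pmod\rho$. They differ from each other and from all $p_j$. We have $w_i=\frac1{b_i\pi_i}+\frac{e_i}{\pi_i}$ for an integer $0\le e_i<\pi_i$.

Replace $w_i$ by a group of one fraction $1/(b_i\pi_i)$ and $e_i$ fractions $1/\pi_i$. In a selection of weight $\tau$, the sum taken from this group has a denominator not divisible by $\pi_i$. This happens only if none or all of the group is taken.\qed
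\end{proof}

\subsection{Hardness of Spiders}
\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Some kind of $t$-spider occurs in $\GG$ for all $t$. In kind (S2), we may assume that no tail starts inside a strand, by extending it along the strand to the row of the bundle and giving up that strand.

Call a spider \emph{uniform} if its legs are isomorphic, as are the dividers of each cable and the strands of each bundle, where isomorphisms respect types and roles. A uniform spider is determined by $t$ and by its \emph{shape}, obtained by keeping one leg, one divider per cable and one strand per bundle. Paths have bounded length, so there are finitely many shapes. By the pigeonhole principle, every sufficiently large spider contains a uniform $t$-spider. Hence one fixed shape occurs in $\GG$ for all $t$, and we can construct its $t$-spider in time polynomial in $t$.

Below, $t$ is polynomial, all coefficients are $\pm1$, and unused parts of the spider are deleted. Bounds that are not specified are wide enough to be irrelevant. Unless stated otherwise, a row with two neighbors says that they are equal. Thus a path copies a value, and $q$ strands of a bundle add $\pm q$ times the value of its column to its row.

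\emph{Dividers.} Let a divider start at a column of value $x$, let $w$ be the value of the column of its bundle, and let $q\ge2$. In the path form, give the row of the bundle the activity $x-qw$. In the loop form, the columns of the marked arc before the bundle have value $w$, and the other columns of the cycle have a common value $s$. Impose $s+w=x$ at $\rho$, and give the row of the bundle the activity $s-(q-1)w=x-qw$. In both forms, every column has value $x$, $w$ or $x-w$, and the last column has value $w$ or $x-w$.

\emph{Kind (S1).} Let $x$ be the value of the center. One leg, used as a path, forces $x\in\Z$. In any other leg, integrality of the last column is then equivalent to $w\in\Z$, which makes all columns of the leg integral. So the range $b+1\le x-qw\le b+q-1$ expresses $x\not\equiv b\pmod q$. We reduce from \textsc{3-SAT} as in~\cite{EGKOPW}. Give the $i$-th variable the $i$-th prime $p_i$, let $0\le x\le\prod_ip_i$, and forbid all residues modulo $p_i$ except $0$ and $1$. Each clause forbids one residue modulo a product of three primes.

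\emph{Kind (S2).} We reduce from Lemma~\ref{lem:unit}. In leg $i\le m$, let $y_i\ge0$ be the column of the bundle and $r$ its row, and let the tail copy $z_i\in\{0,1\}$. There are three cases.
\begin{itemize}
\item The tail starts at $r$. Impose $-1\le q_iy_i-z_i\le0$ at $r$.
\item The tail starts at a column of the path. Impose $0\le q_iy_i\le1$ at $r$, and $-1\le y_i-z_i\le0$ at the first row of the tail.
\item The tail starts at a row of the path. Impose $0\le q_iy_i\le1$ at $r$. Let the row where the tail starts pass the value $y_i-z_i$ towards the center, and bound this value to $[-1,0]$.
\end{itemize}
In all cases the leg expresses $0\le y_i\le z_i/q_i$, and it contributes $y_i$ or $y_i-z_i$ to the center. Further $n$ legs, without tails, contribute the constants $-1/p_j$. One more leg, used as a path, contributes any integer in $[0,m]$. The center requires the total to be $0$.

Then $\sum_iy_i-\tau$ is an integer. As $\tau<1$, we get $\sum_iz_i/q_i\ge\sum_iy_i\ge\tau$. Any solution of the problem in Lemma~\ref{lem:unit} attains equality, with $y_i=z_i/q_i$. So the minimum of $\sum_iz_i/q_i$ is $\tau$ exactly for yes-instances. Scaling makes this objective integral.

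\emph{Kind (S3).} Let $\alpha\in[-1,1]$ have the reduced denominator $D$, a product of distinct primes of polynomial size. By partial fractions, $\alpha=a_0+\sum_{q\mid D}a_q/q$, summed over primes, with integers $0<a_q<q$ and a polynomially bounded integer $a_0$. A divider with the equation $x-qw=0$ outputs $x/q$ or $x-x/q$, and a divider used as a path outputs $x$. With suitable signs, a cable whose column has value $x$ can therefore add $\alpha x$ to its row. Its columns have the values $x$, $x/q$ and $x-x/q$, all of which are integral if $D$ divides $x$.

We again reduce from Lemma~\ref{lem:unit}. Let $L$ be the least common multiple of all $q_i$ and $p_j$, let $W_i=L/q_i$, and let $z_i$ be the integer end of leg $i$.

Suppose first that the center reaches the cable at its column, of value $x$. Use $\alpha=1/W_i$, impose $\alpha x=z_i$ at the row of the cable, and let $z_i\in\{0,1\}$. Then $x\in\{0,W_i\}$, and all columns of the leg are integral. The center requires the sum of these values to be $L\tau$.

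Otherwise the column of the cable has value $x=z_i$, and we let the leg contribute $\alpha x$ to the center. Suppose that in our shape all columns carrying $\alpha x$, $x/q$ or $x-x/q$ are continuous. Then use $\alpha=1/q_i$ with $z_i\in\{0,1\}$. Add $n$ legs with $\alpha=-1/p_j$ whose ends are fixed to $1$, and require the total to be $0$.

Finally, suppose that one of those columns is integer. Let $D>L$ be a product of distinct primes of polynomial size that do not divide $L$. Use $\alpha=W_i/D$ and $0\le z_i\le D$. Either $\alpha z_i$ must be integral or, by uniformity, $z_i/q$ must be integral for every prime $q\mid D$. In both cases $z_i\in\{0,D\}$, and both values make all columns of the leg integral. So the leg contributes $0$ or $W_i$, and we require the total to be $L\tau$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:w1}]
\textsc{Bin Packing} with unary item sizes $s_i$ is {\sf W[1]}-hard parameterized by the number $k$ of bins~\cite{JKMS}. Use binary variables $y_{ij}$ with $\sum_{j=1}^ky_{ij}=1$, and bound $\sum_is_iy_{ij}$ by the capacity for each bin $j$. Realize each coefficient $s_i$ by $s_i$ copies of $y_{ij}$. After deleting the $k$ capacity rows, every component has primal treedepth at most $k+1$.\qed
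\end{proof}

\begin{remark}
For the equality form $A\ve x=\ve b$ used in~\cite{BKO}, part~1 of Theorem~\ref{thm:main} holds as stated, and part~2 holds once every row may have a continuous slack variable. We do not classify classes of unbounded treedepth. They contain arbitrarily long paths, on which the fractionality is already exponential~\cite{BKO}. It also remains open which spider-free families admit {\sf FPT} algorithms.
\end{remark}

\end{document}
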